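# Solution Existence in Bifunction-Set Optimization under Star-Shapedness

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach's existence theorem for the bifunction-set optimization problem rests on a convexity condition which, apart from a trivial case, forces an ideal solution to exist. We prove a theorem that contains it and replaces convexity by star-shapedness about the strictly dominating points. Together with a diagonal condition and coercivity, this suffices in finite dimensions for compact-valued data with one-sided joint cone-semicontinuity. On compact convex subsets of locally convex spaces, it suffices for continuous compact-valued data, provided that the domain or the image space is metrizable and the sets of weakly dominating points are convex. Counterexamples show that neither two-sided continuity nor this last convexity can be omitted. The main tool is a fixed point theorem for maps with star-shaped values.

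**Keywords** Bifunction-set optimization · Ky Fan inequality · Star-shaped set · Fixed point · Solution existence

**Mathematics Subject Classification** 49J53 · 49J40 · 47H10 · 90C29

## 1 Introduction

Set optimization compares the values of a set-valued objective by means of set relations. Sach [1] placed it in one model with vector Ky Fan inequalities. Given set-valued bifunctions $F_1,F_2$ on $K\times K$, one seeks $x\in K$ such that $F_1(x,\eta)\le^u F_2(x,\eta)$ always implies $F_2(x,\eta)\le^u F_1(x,\eta)$. Theorem 3.1 of [1] obtains a solution from the KKM–Fan lemma [2], under a convexity condition on the sets
$$G(x)=\{\eta: F_2(x,\eta)\not\le^u F_1(x,\eta)\}.$$
Apart from a trivial case, the proof produces an ideal solution, that is, a point $x$ for which $G(x)$ misses the convex set under consideration. In set optimization, this means that one value of the objective lies below all the others. Problems with conflicting criteria are therefore usually out of reach.

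Other existence results use other structures. For set optimization, the results of [3,4] need no convexity, but they rely on transitivity, which is lost in the bifunction model. For vector Ky Fan inequalities, efficient solutions are obtained from strongly monotone scalarizing functions in [5,6], from a base of the ordering cone in [7], and from generalized monotonicity in [8]. For the bifunction model itself, stability is studied in [9] and existence in metric spaces in [10]. We work on convex sets and do not claim to include results that dispense with linear structure.

This paper replaces convexity of $G(x)$ by star-shapedness, and requires it only at points that are not solutions. The main result, Theorem 4.1, contains Theorem 3.1 of [1]. Besides openness, a diagonal condition and coercivity, it assumes either finite dimension or some regularity of the centers of the star-shaped sets. Example 4.4 shows that a condition of this kind is needed.

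The theorem covers problems with nonconvex values, cyclic dominance and no ideal solution (Example 4.1). It also covers problems in which no strictly positive linear scalarization is solvable (Example 4.2).

The proof rests on an extension of the Fan–Browder theorem [2,11] to star-shaped values. The closest earlier results known to us are those of McClendon [12] and Uspenskij [13], which allow contractible values under dimensional restrictions. Remark 3.1 gives the comparison.

## 2 Preliminaries

Throughout, $X$ is a real Hausdorff topological vector space, $Y$ is a real topological vector space, and $C\subset Y$ is a pointed closed convex cone, possibly with empty interior. For nonempty $M_1,M_2\subset Y$,
$$M_1\le^u M_2\iff M_1\subset M_2-C,\qquad M_1\le^l M_2\iff M_2\subset M_1+C.$$
We write $\operatorname{gr}$, $\operatorname{dom}$ and $\operatorname{im}$ for the graph, domain and image of a set-valued map. A polytope is the convex hull of a nonempty finite set, and $\operatorname{conv}\emptyset=\emptyset$.

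**Definition 2.1** (see [1]) A map $\Phi$ from a topological space to the nonempty subsets of $Y$ is *$(-C)$-usc* if, whenever $W$ is open and $\Phi(p_0)\subset W$, we have $\Phi(p)\subset W-C$ for all $p$ near $p_0$. It is *$(-C)$-lsc* if, whenever an open set $W$ meets $\Phi(p_0)$, the set $W+C$ meets $\Phi(p)$ for all $p$ near $p_0$.

These properties follow from ordinary upper and lower semicontinuity, respectively.

**Definition 2.2** The *kernel* of $M\subset X$ is
$$\ker M:=\{\zeta\in M: [\zeta,\eta]\subset M\text{ for all }\eta\in M\}.$$
The set $M$ is *star-shaped* if $\ker M\ne\emptyset$.

Thus $M$ is convex exactly when $\ker M=M$.

**Definition 2.3** Let $L\subset X$ be convex. A map $H:L\rightrightarrows L$

(i) has *open lower sections* if $\{x:\eta\in H(x)\}$ is open in $L$ for every $\eta\in L$;

(ii) is *polytope-open* if $\{x:\Delta\subset H(x)\}$ is open in $L$ for every polytope $\Delta\subset L$;

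(iii) is *$\sigma$-Kakutani* if $H(x)=\bigcup_{k\ge1}T_k(x)$ for all $x$, where each $T_k:L\rightrightarrows L$ has a compact graph and convex, possibly empty, values.

Since polytopes are compact, a map with open graph in $L\times L$ is polytope-open. If $H$ has open lower sections, then $x\mapsto\operatorname{conv}H(x)$ is polytope-open, because a polytope in $\operatorname{conv}H(x)$ lies in the convex hull of finitely many points of $H(x)$.

**Lemma 2.1** *If $\Delta\subset M$ is convex or empty and $T\subset\ker M$, then $\operatorname{conv}(\Delta\cup T)\subset M$.*

*Proof* For $\zeta\in T$, the set $\operatorname{conv}(\Delta\cup\{\zeta\})$ consists of $\zeta$ and the segments from $\zeta$ to points of $\Delta$, so it lies in $M$. Induction gives the claim for finite $T$, and hence for every $T$. □

We also use the Lebesgue covering lemma in the following form.

**Lemma 2.2** *Let a compact subset $M$ of a topological vector space be covered by open sets. Then there is a closed symmetric neighborhood $N$ of $0$ such that each set $y+N$, $y\in M$, lies in a member of the cover.*

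*Proof* For $y\in M$, choose an open neighborhood $N_y$ of $0$ such that $y+N_y+N_y$ lies in a member of the cover. Finitely many sets $y+N_y$ cover $M$. Take $N$ inside the intersection of the corresponding $N_y$. □

## 3 Fixed Points of Maps with Star-Shaped Values

In this section, $L\subset X$ is nonempty and convex, $H:L\rightrightarrows L$ is polytope-open, and $Q:L\rightrightarrows L$ satisfies $Q(x)\subset\ker H(x)$ for all $x$. We consider three alternative conditions:

**(R1)** $Q$ has open lower sections.

**(R2)** $L$ is finite-dimensional.

**(R3)** $X$ is locally convex, $\operatorname{gr}H$ is open in $L\times L$, and $Q$ is $\sigma$-Kakutani.

**Definition 3.1** Let $\mathcal A$ be a finite family of pairs $(E,\eta)$, where $E\subset L$ is compact and $\eta\in L$. The family is *admissible* if
$$\Delta_{\mathcal A}(x):=\operatorname{conv}\{\eta:(E,\eta)\in\mathcal A,\ x\in E\}\subset H(x)\quad\text{for all }x\in L.$$
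The points $\eta$ are its *labels*. It *covers* a set $Z$ if the sets $E$ cover $Z$. An *extension* of $\mathcal A$ is an admissible family containing $\mathcal A$.

The empty family is admissible. Since the sets $E$ are closed and finite in number,
$$\Delta_{\mathcal A}(x)\subset\Delta_{\mathcal A}(x_0)\quad\text{for all }x\text{ near }x_0.\tag{1}$$

**Lemma 3.1** *Let $\mathcal A$ be admissible.*

(i) *For $\zeta\in L$, the set*
$$O(\mathcal A,\zeta):=\{x\in L:\operatorname{conv}(\Delta_{\mathcal A}(x)\cup\{\zeta\})\subset H(x)\}$$
*is open in $L$. It contains every $x$ with $\zeta\in\ker H(x)$ or $\zeta\in\Delta_{\mathcal A}(x)$. If $E\subset O(\mathcal A,\zeta)$ is compact, then $\mathcal A\cup\{(E,\zeta)\}$ is admissible.*

(ii) *Let $W\subset L$ be compact. Then $\mathcal A$ has an extension with the same labels such that each point of $W$ covered by $\mathcal A$ is interior, relative to $W$, to some set $E\subset W$ of the extension.*

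*Proof* (i) Let $x_0\in O(\mathcal A,\zeta)$. The polytope $\operatorname{conv}(\Delta_{\mathcal A}(x_0)\cup\{\zeta\})$ lies in $H(x)$ for $x$ near $x_0$. Together with (1), this proves openness. The other claims follow from Lemma 2.1 and the definitions.

(ii) Treat the pairs $(E,\eta)\in\mathcal A$ one at a time, and let $\mathcal A'$ be the extension built so far. By (i), $E\subset O(\mathcal A',\eta)$. Since $W$ is compact Hausdorff, $E\cap W$ has a compact neighborhood $E'$ in $W$ contained in $O(\mathcal A',\eta)$. Add the pair $(E',\eta)$. □

**Proposition 3.1** *Assume one of (R1)–(R3). Let $Z\subset L$ be compact, let $B\subset L$ be convex and closed in $L$, and suppose that $Q(x)\cap B\ne\emptyset$ for all $x\in Z$. Then every admissible family $\mathcal A$ with labels in $B$ has an extension with labels in $B$ that covers $Z$.*

*Proof* We may assume that $Z\neq\emptyset$.

*Case (R1).* Finitely many open sets $\{x:\zeta_i\in Q(x)\}$, with $\zeta_i\in B$, cover $Z$. Shrink them to compact sets $E_i$ that still cover $Z$, and add the pairs $(E_i,\zeta_i)$. The resulting family is admissible by Lemma 2.1.

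*Case (R2).* Let $n=\dim L$, and give the affine hull of $L$ a Euclidean metric. We construct finite families $\omega_0,\dots,\omega_n$ of pairs $(E,\zeta)$, with $E\subset Z$ compact and $\zeta\in B$, such that:

(a) for each $i$, the interiors in $Z$ of the sets of $\omega_i$ cover $Z$;

(b) adding to $\mathcal A$ at most one pair from each $\omega_i$ always gives an admissible family.

Suppose that $\omega_0,\dots,\omega_{i-1}$ have been constructed. They give rise, as in (b), to finitely many admissible families $\mathcal A'$. For $i=0$ the only one is $\mathcal A$. For $z\in Z$, choose $\zeta_z\in Q(z)\cap B$. By Lemma 3.1(i), $z$ has a compact neighborhood $E_z$ in $Z$ contained in all the sets $O(\mathcal A',\zeta_z)$. Let $\omega_i$ consist of finitely many pairs $(E_z,\zeta_z)$ satisfying (a). Property (b) is preserved, again by Lemma 3.1(i).

Let $\delta>0$ be a common Lebesgue number of these $n+1$ covers. There are finite families $\mathcal Z_0,\dots,\mathcal Z_n$ of compact subsets of $Z$ of diameter less than $\delta$, together covering $Z$, such that the members of each $\mathcal Z_i$ are pairwise disjoint. To see this, triangulate an $n$-simplex containing $Z$ with mesh less than $\delta/2$. In the barycentric subdivision, the open stars of the barycenters of the $i$-dimensional faces are pairwise disjoint. As $i$ runs from $0$ to $n$, these stars cover $Z$, and we shrink their traces on $Z$ to a compact cover.

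For each $i$ and each $Z'\in\mathcal Z_i$, choose $(E,\zeta)\in\omega_i$ with $Z'\subset E$, and add $(Z',\zeta)$ to $\mathcal A$. Any point belongs to at most one member of each $\mathcal Z_i$. Hence (b) shows that the resulting family is admissible.

*Case (R3).* Write $Q=\bigcup_kT_k$ as in Definition 2.3, and intersect each $\operatorname{gr}T_k$ with $Z\times B$. The new maps, still denoted by $T_k$, have compact graphs and convex values. Their domains $Z_k$ are compact, and $Z=\bigcup_kZ_k$.

We first show that any admissible family $\mathcal A'$ with labels in $B$ has an extension with labels in $B$ covering a given $Z_k$. For $z\in Z_k$, put
$$M_z:=\operatorname{conv}(\Delta_{\mathcal A'}(z)\cup T_k(z)).$$
This is the convex hull of at most two compact convex sets, so it is compact. By Lemma 2.1, $M_z\subset H(z)$. Since $\operatorname{gr}H$ is open and $X$ is locally convex, there are sets $U_z\ni z$ and $W_z\supset M_z$, open in $L$, such that $W_z$ is convex and $U_z\times W_z\subset\operatorname{gr}H$.

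The set $\{x:T_k(x)\not\subset W_z\}$ is the projection of a compact set and does not contain $z$. Using also (1), we may therefore shrink $U_z$ so that
$$\Delta_{\mathcal A'}(x)\cup T_k(x)\subset W_z\subset H(x)\quad\text{for all }x\in U_z.\tag{2}$$

By Lemma 2.2, there is a closed symmetric neighborhood $N$ of $0$ such that each set $(x+N)\cap L$, $x\in Z_k$, lies in some $U_z$. Choose $z_1,\dots,z_m\in Z_k$ such that the compact sets $E_i:=(z_i+N)\cap Z_k$ cover $Z_k$. Choose $\zeta_i\in T_k(z_i)$, and add the pairs $(E_i,\zeta_i)$ to $\mathcal A'$.

Admissibility needs checking only at points $x\in Z_k$. Take $z$ with $(x+N)\cap L\subset U_z$. If $x\in E_i$, then $z_i\in U_z$, so $\zeta_i\in W_z$ by (2). Also $\Delta_{\mathcal A'}(x)\subset W_z$. Thus all labels attached to $x$ lie in the convex set $W_z\subset H(x)$, as required.

Now alternate this construction with Lemma 3.1(ii) for $W=Z$. We obtain admissible families $\mathcal A\subset\mathcal A_1\subset\mathcal A_2\subset\cdots$, with labels in $B$, such that $\mathcal A_k$ covers an open neighborhood of $Z_k$ in $Z$. Finitely many of these neighborhoods cover $Z$. Hence some $\mathcal A_k$ covers $Z$. □

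**Theorem 3.1** *Let $L\subset X$ be nonempty and convex, let $H:L\rightrightarrows L$ be polytope-open, and let $Q(x)\subset\ker H(x)$ for all $x\in L$. Assume one of (R1)–(R3). Suppose that there is a nonempty compact set $A\subset\operatorname{dom}Q$ such that every finite subset of $L$ lies in a compact convex set $B\subset L$ with*
$$Q(x)\cap B\ne\emptyset\quad\text{for all }x\in B\setminus A.$$
*Then $x\in H(x)$ for some $x\in L$.*

*Proof* Apply Proposition 3.1 to the empty family, with $Z=A$ and with $L$ in the role of $B$. This gives an admissible family covering $A$. Choose a set $B$ as in the hypothesis that contains its labels.

By Lemma 3.1(ii), an extension with the same labels covers a set $O\supset A\cap B$ that is open in $B$. The compact set $B\setminus O$ lies in $B\setminus A$. A second application of Proposition 3.1 therefore gives an admissible family, with labels in $B$, that covers $B$.

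By Lemma 3.1(ii) again, we obtain an admissible family $\mathcal A$ containing pairs $(E_j,\eta_j)$, $j=1,\dots,m$, with $E_j\subset B$ and $\eta_j\in B$, such that the interiors in $B$ of the $E_j$ cover $B$. Let $(\beta_j)$ be a continuous partition of unity on $B$, with $\beta_j=0$ outside $E_j$. The map
$$s(x):=\sum_j\beta_j(x)\eta_j$$
sends the polytope $\operatorname{conv}\{\eta_1,\dots,\eta_m\}\subset B$ continuously into itself. By Brouwer's theorem it has a fixed point $x$, and $x=s(x)\in\Delta_{\mathcal A}(x)\subset H(x)$. □

**Remark 3.1** Case (R1) is the Fan–Browder theorem with a coercivity condition of the type used by Park [14]. If $L$ is compact and $\operatorname{gr}H$ is open, case (R2) follows from Uspenskij's selection theorem [13] and Brouwer's theorem; see also [12]. The successive covers in that case adapt an idea of [13].

The step that treats a single $T_k$ adapts Cellina's approximation argument [15]. To our knowledge, case (R3) is new. It restricts neither the dimension nor the number of convex pieces of $H(x)$, and $Q$ need not be upper or lower semicontinuous.

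## 4 Existence Results in the Bifunction-Set Optimization Problem

Let $K\subset X$ be nonempty, and let $F_1,F_2:K\times K\rightrightarrows Y$ have nonempty values. We study the following problem from [1].

**Problem (u-BSOP):** Find $x\in K$ such that every $\eta\in K$ with $F_1(x,\eta)\le^uF_2(x,\eta)$ also satisfies $F_2(x,\eta)\le^uF_1(x,\eta)$.

For $x\in K$, put
$$\begin{aligned}
D(x)&:=\{\eta\in K:F_1(x,\eta)\le^uF_2(x,\eta)\},\\
G(x)&:=\{\eta\in K:F_2(x,\eta)\not\le^uF_1(x,\eta)\},\\
P(x)&:=D(x)\cap G(x).
\end{aligned}$$
We say that the points of $D(x)$ *weakly dominate* $x$ and those of $P(x)$ *strictly dominate* $x$. A point $x$ is a solution exactly when $P(x)=\emptyset$. Our substitute for convexity of $G(x)$ is
$$P(x)\subset\ker G(x)\quad\text{for all }x\in K.\tag{S}$$

Before the main theorem, we give verifiable conditions for its topological assumptions (Proposition 4.1) and for (S) (Proposition 4.2).

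**Proposition 4.1** *Let $K$ be convex. On $K\times K$, let $F_1$ be compact-valued and $(-C)$-usc, and let $F_2$ be $(-C)$-lsc.*

(i) *The graph of $G$ is open in $K\times K$.*

(ii) *The map $P$ is $\sigma$-Kakutani if, in addition:*

- (a) *$X$ is locally convex, $K$ is the union of an increasing sequence of compact convex sets $K_m$, and either $Y$ or every $K_m$ is metrizable;*
- (b) *on $K\times K$, $F_2$ is compact-valued and $(-C)$-usc, and $F_1$ is $(-C)$-lsc;*
- (c) *$D(x)$ is convex for every $x\in K$.*

*Proof* (i) Let $p_0\in\operatorname{gr}G$ and $y\in F_2(p_0)\setminus(F_1(p_0)-C)$. The set $F_1(p_0)-C$ is closed, so it misses $y+N+N$ for some open symmetric neighborhood $N$ of $0$. For $p$ near $p_0$, we have $F_1(p)\subset F_1(p_0)+N-C$, and there is $y'\in F_2(p)\cap(y+N+C)$. If $y'\in F_1(p)-C$, then $y+N+N$ meets $F_1(p_0)-C$, which is impossible. Hence $p\in\operatorname{gr}G$.

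(ii) Exchanging $F_1$ and $F_2$ in (i) shows that $\operatorname{gr}D$ is closed in $K\times K$. We claim that $\operatorname{gr}G$ is $\sigma$-compact. If every $K_m$ is metrizable, this follows from (i).

Suppose instead that $Y$ is metrizable, and let $(N_k)$ be a base of open neighborhoods of $0$ in $Y$. Since $F_1(p)-C$ is closed, $\operatorname{gr}G$ is the union of the sets
$$\Gamma_k:=\{p\in K\times K:F_2(p)\not\subset F_1(p)-C+N_k\}.$$
It suffices to show that each $\Gamma_k$ is closed in $K\times K$.

Let $p_0\notin\Gamma_k$. By compactness and Lemma 2.2, there are a finite set $S\subset F_1(p_0)$ and an open symmetric neighborhood $N$ of $0$ such that each set $y_0+N+N$, $y_0\in F_2(p_0)$, lies in $a-C+N_k$ for some $a\in S$. For $p$ near $p_0$, we have $F_2(p)\subset F_2(p_0)+N-C$, and for each $a\in S$ there is $n_a\in N$ with $a+n_a\in F_1(p)-C$.

Write any $y\in F_2(p)$ as $y_0+n-c$, with $y_0\in F_2(p_0)$, $n\in N$ and $c\in C$, and take the point $a$ associated with $y_0$. Then $y_0+n-n_a\in a-C+N_k$, so
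$$y\in a+n_a-C+N_k\subset F_1(p)-C+N_k.$$
Thus $p\notin\Gamma_k$, and the claim follows.

Every point of $\operatorname{gr}G$ has a neighborhood $U\times W\subset\operatorname{gr}G$ in $K\times K$, with $U,W$ closed in $K$ and $W$ convex. By the claim, countably many such sets $U_k\times W_k$ cover $\operatorname{gr}G$. The sets
$$\operatorname{gr}D\cap\big((U_k\cap K_m)\times(W_k\cap K_m)\big),\qquad k,m\ge1,$$
are compact and have union $\operatorname{gr}P$. By (c), they are graphs of convex-valued maps. □

For the next result, fix a linear subspace $V\subset Y$ with $V+C=Y$. For $\mu\in[0,1]$, consider the fiberwise combination (compare [16])
$$M_1\oplus_\mu M_2:=\{\mu y_1+(1-\mu)y_2: y_1\in M_1,\ y_2\in M_2,\ y_1-y_2\in V\}.$$

**Proposition 4.2** *Let $K$ be convex and $F_1$ compact-valued. Fix $x\in K$, and write $A_i(\eta):=F_i(x,\eta)-C$. Assume that:*

(V1) *$A_1(\eta)\cap(y+V)$ is convex for all $\eta\in K$ and $y\in Y$;*

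(V2) *for all $\eta_1,\eta_2\in K$ and $\eta\in[\eta_1,\eta_2]$, there is $\mu\in[0,1]$ such that*
$$A_1(\eta)\subset A_1(\eta_1)\oplus_\mu A_1(\eta_2),\qquad A_2(\eta_1)\oplus_\mu A_2(\eta_2)\subset A_2(\eta).$$

*Then $D(x)$ is convex and $P(x)\subset\ker G(x)$.*

*Proof* We have $\eta\in D(x)$ exactly when $A_1(\eta)\subset A_2(\eta)$. Since $\oplus_\mu$ preserves inclusions, (V2) shows that $D(x)$ is convex.

Let $\eta_1\in P(x)$ and $\eta_2\in G(x)$, and suppose that some $\eta\in[\eta_1,\eta_2]$ is not in $G(x)$. Then $A_2(\eta)\subset A_1(\eta)$, and (V2) gives
$$A_2(\eta_1)\oplus_\mu A_2(\eta_2)\subset A_1(\eta_1)\oplus_\mu A_1(\eta_2).\tag{3}$$
Because $V+C=Y$, each set $A_i(\eta_j)$ meets every coset of $V$. If $\mu=1$, then (3) therefore reads $A_2(\eta_1)\subset A_1(\eta_1)$, contrary to $\eta_1\in G(x)$.

Let $\mu<1$, and take any $y\in A_2(\eta_2)$. Choose $s_0\in A_1(\eta_1)\cap(y+V)$. Since $A_1(\eta_1)\subset A_2(\eta_1)$, repeated use of (3) gives points
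$$s_k\in A_1(\eta_1)\cap(y+V),\qquad m_k\in A_1(\eta_2)\cap(y+V)$$
such that
$$\mu s_{k-1}+(1-\mu)y=\mu s_k+(1-\mu)m_k,\qquad k\ge1.$$
Here $s_k$ and $m_k$ belong to $y+V$ because the left side does and $s_k-m_k\in V$.

Put $\kappa=\mu/(1-\mu)$, and write $s_n=a_n-c_n$ with $a_n\in F_1(x,\eta_1)$ and $c_n\in C$. Summing over $k\le n$ and using (V1), we get
$$y-\frac{\kappa}{n}(a_n-s_0)=\frac1n\sum_{k=1}^nm_k-\frac{\kappa}{n}c_n\in A_1(\eta_2).$$
The sequence $(a_n)$ is bounded and $A_1(\eta_2)$ is closed, so $y\in A_1(\eta_2)$. Hence $A_2(\eta_2)\subset A_1(\eta_2)$, contrary to $\eta_2\in G(x)$. □

**Remark 4.1** The iteration is Rådström's cancellation argument [17], and the free parameter $\mu$ is modeled on Tanaka's natural quasiconvexity [18].

For $V=Y$, condition (V1) says that the sets $F_1(x,\eta)-C$ are convex, and (V2) includes ordinary convex–concave pairs. For $V=\mathbb Re$ with $e\in\operatorname{int}C$, condition (V1) is automatic, so the values may be nonconvex.

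We now state the main result.

**Theorem 4.1** *Let $K'\subset K$ be nonempty and convex. Let $H:K'\rightrightarrows K'$ be one of the two maps*
$$x\mapsto G(x)\cap K',\qquad x\mapsto\operatorname{conv}(G(x)\cap K'),$$
*and let $Q:K'\rightrightarrows K'$. Assume that:*

(i) *$H$ is polytope-open;*

(ii) *for all $x\in K'$, we have $x\notin H(x)$ and $Q(x)\subset\ker H(x)$, and $Q(x)\ne\emptyset$ whenever $P(x)\ne\emptyset$;*

(iii) (Coercivity) *there is a nonempty compact set $A\subset K'$ such that every finite subset of $K'$ lies in a compact convex set $B\subset K'$ with $Q(x)\cap B\ne\emptyset$ for all $x\in B\setminus A$;*

(iv) *one of (R1)–(R3) holds with $L=K'$.*

*Then Problem (u-BSOP) has a solution in $A$.*

*Proof* Otherwise $P(x)\neq\emptyset$ for all $x\in A$, so $A\subset\operatorname{dom}Q$ by (ii). Theorem 3.1 then gives $x\in K'$ with $x\in H(x)$, contrary to (ii). □

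**Remark 4.2** Theorem 4.1 contains Theorem 3.1 of [1]. If $\operatorname{dom}D\ne K$, a solution exists trivially. Otherwise, the hypotheses of that theorem, with Propositions 3.3 and 3.4 of [1] and their proofs, give a convex set $K'$ with $\operatorname{im}D\subset K'\subset K$ such that:

- the map $G'(x):=G(x)\cap K'$ has open lower sections in $K'$;
- $x\notin\operatorname{conv}G'(x)$ for all $x\in K'$;
- condition (iii) holds with $G'$ in place of $Q$.

Take $H=Q=\operatorname{conv}G'$. This map is polytope-open and convex-valued, and $P(x)\subset Q(x)$ for $x\in K'$. Hence (i)–(iii) and (R1) hold.

The other choice of $H$ gives solutions that need not be ideal.

**Corollary 4.1** *Let $K$ be convex, and assume that:*

(i) *on $K\times K$, $F_1$ is compact-valued and $(-C)$-usc, and $F_2$ is $(-C)$-lsc;*

(ii) *$F_2(x,x)\le^uF_1(x,x)$ for all $x\in K$, and (S) holds;*

(iii) *$K$ is compact or, more generally, condition (iii) of Theorem 4.1 holds with $K'=K$ and $Q=P$;*

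(iv) *either $K$ is finite-dimensional, or conditions (a)–(c) of Proposition 4.1 hold.*

*Then Problem (u-BSOP) has a solution. Both (S) and (c) hold if (V1) and (V2) hold for every $x\in K$.*

*Proof* Apply Theorem 4.1 with $K'=K$, $H=G$ and $Q=P$, using Proposition 4.1. For compact $K$, take $A=B=K$. The last statement is Proposition 4.2. □

**Remark 4.3** If $K$ is compact and finite-dimensional, we may take $Q(x)=\ker G(x)$. Then (S) can be weakened to star-shapedness of $G(x)$ at every $x$ that is not a solution.

Corollary 4.1 uses no base of $C$ and no scalarizing function. The space $Y$ need not have any nonzero continuous linear functional. The choices $F_2\equiv\{0\}$ and $F_1\equiv\{0\}$ give existence results for the vector Ky Fan inequalities $(P^1)$ and $(P^2)$ of [1], by Propositions 3.1 and 3.2 there.

We next consider set optimization with an objective that depends on the solution.

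**Corollary 4.2** *Let $K$ be a nonempty compact convex subset of a locally convex space $X$, and let $K$ or $Y$ be metrizable. Let $F:K\times K\rightrightarrows Y$ be usc and lsc, with nonempty compact values. Let $\preceq$ denote $\le^l$ or $\le^u$, and suppose that*
$$F(x,\mu\eta_1+(1-\mu)\eta_2)\preceq\mu F(x,\eta_1)+(1-\mu)F(x,\eta_2)$$
*for all $x,\eta_1,\eta_2\in K$ and $\mu\in[0,1]$. In the case of $\le^u$, suppose also that every set $F(x,\eta)-C$ is convex. Then there is $x\in K$ such that, for every $\eta\in K$, $F(x,\eta)\preceq F(x,x)$ implies $F(x,x)\preceq F(x,\eta)$.*

*Proof* For $\le^u$, take $F_1(x,\eta)=F(x,\eta)$ and $F_2(x,\eta)=F(x,x)$. For $\le^l$, take $F_1(x,\eta)=-F(x,x)$ and $F_2(x,\eta)=-F(x,\eta)$. In the latter case, the hypothesis with $\eta_1=\eta_2=x$ shows that $F(x,x)+C$ is convex. In both cases (V1) and (V2) hold with $V=Y$, and Corollary 4.1 applies. □

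In the remaining examples, $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. The first shows that Theorem 4.1 is strictly stronger than Theorem 3.1 of [1].

**Example 4.1** Let $K$ be the closed unit disk in $\mathbb R^2$, let $J(x_1,x_2)=(-x_2,x_1)$, and let $b=(1/2,0)$. Define
$$h(x,\eta,s)=\tfrac14s^2+\tfrac12\langle Jx+sb,\eta-x\rangle,$$
$$F_1(x,\eta)=\{(s,-s)+h(x,\eta,s)(1,1):|s|\le1\},\qquad F_2(x,\eta)=F_1(x,x).$$
On $[-1,1]$, the function $h(x,\eta,\cdot)$ is 1-Lipschitz. Writing $\bar s$ for the point of $[-1,1]$ nearest to $s$, we therefore have
$$F_1(x,\eta)-C=\{(s,-s)+r(1,1): s\in\mathbb R,\ r\le h(x,\eta,\bar s)-|s-\bar s|\}.$$
These sets are nonconvex, since $h$ is strictly convex in $s$. As $h$ is affine in $\eta$, conditions (V1) and (V2) hold with $V=\mathbb R(1,1)$. Corollary 4.1 applies.

With $d=\eta-x$,
$$G(x)=\{\eta\in K:\langle Jx,d\rangle<|\langle b,d\rangle|\},\qquad D(x)=\{\eta\in K:\langle Jx,d\rangle\le-|\langle b,d\rangle|\}.$$
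Since $x\in D(x)$, Theorem 3.1 of [1] would require $K'=K$, and formula (3) in its proof would give a point with $G(x)=\emptyset$. But $-Jx\in G(x)$ for $x\ne0$, and $b\in G(0)$. So that theorem does not apply.

Moreover, $-Jx\in P(x)$ whenever $\|x\|=1$, so strict dominance has cycles of length four. The solution set is the nonclosed segment $\{(0,t):|t|<1/2\}$.

**Example 4.2** Let $K$ be the closed Euclidean unit ball of $\mathbb R^n$, $n\ge2$. Put
$$\varphi_\pm(x,\eta)=\langle x,\eta-x\rangle\pm\tfrac12\|\eta-x\|,\qquad f(x,\eta)=\big(\varphi_-(x,\eta),\ \|\eta-x\|\varphi_+(x,\eta)\big),$$
and let $F_1=\{f\}$ and $F_2=\{0\}$. Then $G(x)=\{\eta:\varphi_-(x,\eta)<0\}$ and $P(x)=\{\eta\ne x:\varphi_+(x,\eta)\le0\}$. For $t\in[0,1]$, the triangle inequality gives
$$\varphi_-(x,t\zeta+(1-t)\eta)\le t\varphi_+(x,\zeta)+(1-t)\varphi_-(x,\eta).$$
Hence (S) holds, and Corollary 4.1 applies. The solutions are the points with $\|x\|<1/2$.

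The first component of $f(x,\cdot)$ is not quasiconvex at any interior point $x$: it vanishes at $x$ and is negative at $x\pm d$ for small nonzero $d\perp x$.

Furthermore, if $\lambda\in\mathbb R^2_+$ and $\lambda_1>0$, no $x\in K$ satisfies $\langle\lambda,f(x,\eta)\rangle\ge0$ for all $\eta\in K$. To see this, take $\eta=(1-\varepsilon)x$ with small $\varepsilon>0$ if $x\ne0$, and any small $\eta\ne0$ if $x=0$.

The last two examples test the hypotheses. Both use a compact convex set $K$ with a compatible metric $\rho$, a function $g:K\times K\to[0,\infty)$, and
$$F_1(x,\eta)=\{(-\rho(x,\eta),g(x,\eta))\},\qquad F_2(x,\eta)=\{0\}.\tag{4}$$
For these data, $F_2(x,x)\le^uF_1(x,x)$, and
$$G(x)=K\setminus\{x\},\qquad D(x)=\{\eta:g(x,\eta)=0\},\qquad P(x)=D(x)\setminus\{x\}.$$

**Example 4.3** Condition (S) cannot be replaced by convexity of both $P(x)$ and $D(x)$. In (4), take $K=[0,1]$, and let $g$ be the distance to the closed subset
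$$\{(x,\eta):x\le\tfrac12,\ x\le\eta\}\cup\{(x,\eta):\tfrac12\le\eta\le x\}$$
of $K\times K$. The data are continuous and every $D(x)$ is an interval. We have $P(x)=(x,1]$ for $x\le1/2$ and $P(x)=[1/2,x)$ for $x>1/2$. Thus there is no solution.

**Example 4.4** Let $\Sigma_n\subset\mathbb R^n$ be the standard simplex, with vertices $e_1,\dots,e_n$. The product $K=\prod_{n\ge2}\Sigma_n$ is a compact convex metrizable subset of a locally convex space. For $x=(x^n)_n\in K$, define
$$T(x)=\prod_{n\ge2}\{e_j: x^n_j\le1/n\}.$$
The map $T$ has nonempty values and a closed graph.

If $\zeta\in T(x)$, $\eta\in K$ and $0<t\le1$, then $t\zeta+(1-t)\eta\ne x$. Indeed, take $n>1/t$ and let $\zeta^n=e_j$. The corresponding coordinate of the combination is at least $t$, whereas $x^n_j\le1/n<t$. Consequently,
$$\emptyset\ne T(x)\subset\ker(K\setminus\{x\}).$$
Each of the following three choices of $g$ in (4) gives a problem with no solution.

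(i) Let $g$ be the distance to $\operatorname{gr}T$. The data are continuous and $P=D=T$. Assumptions (i)–(iii) of Corollary 4.1 hold, as do (a) and (b). Hence (c) cannot be omitted.

(ii) Let $\zeta(x)\in T(x)$ use the least permitted index $j$ in each factor. The graph of $\zeta$ is
$$\bigcap_{n\ge2}\ \bigcup_{j\le n}\{(x,\eta):\eta^n=e_j,\ x_j^n\le1/n,\ x_i^n>1/n\text{ for all }i<j\}.$$
This is a $G_\delta$ set, so its complement is a union of closed sets $\Gamma_k$, $k\geq1$. The function $g=\sum_k2^{-k}\mathbf 1_{\Gamma_k}$ is upper semicontinuous. Hence $F_1$ is $(-C)$-usc, and $P(x)=D(x)=\{\zeta(x)\}$. Assumptions (i)–(iii) of Corollary 4.1 hold, as do (a) and (c). Hence (b) cannot be omitted.

(iii) Let $g=0$. Conditions (a)–(c) hold, and each $G(x)$ is star-shaped about some strictly dominating point. Thus the weakening of (S) in Remark 4.3 fails in infinite dimensions.

In particular, assumption (iv) cannot be deleted from Theorem 4.1.

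## 5 Conclusions

Theorem 4.1 contains the existence theorem of [1] and applies to problems with no ideal solution. Under the semicontinuity, diagonal and coercivity assumptions of Corollary 4.1, star-shapedness of $G(x)$ about the strictly dominating points is enough in finite dimensions. In infinite dimensions it is not enough by itself, but it becomes sufficient under conditions (a)–(c) of Proposition 4.1, of which neither (b) nor (c) can be omitted. We have not determined whether local convexity is necessary in (R3).
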